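\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\hR}{\widehat R}
\newcommand{\iid}{\emph{i.i.d.}}

\title{On the possible redundancies of memoryless sources\\ over countable alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class of distributions determines two sequences, the minimax redundancy $R_n$
and the worst-case regret $\hR_n$ of describing $n$ independent samples. We ask
which sequences arise this way. When finite, each is nondecreasing, and is
nonincreasing after division by $n$. Call a nonnegative sequence with these two
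properties a \emph{profile}. We first show that if the alphabet may be
uncountable, every profile $a_n$ is within one bit of both $R_n$ and $\hR_n$
for some class, at all lengths simultaneously.

Over a countable alphabet the answer changes at $\sqrt n$. Given a profile and
any $\omega_n\to\infty$, we construct a class over the natural numbers with
$|R_n-a_n|\le 2+\omega_na_n/\sqrt n$ nats. If $a_n=o(n)$, the same class has
$|\hR_n-a_n|\le 3+\omega_n^2a_n^2/n$. Both error terms are optimal, in that
$\omega_n$ cannot be replaced by a constant, even one depending on the profile.
The obstruction is a pair of new inequalities, by which tightness rounds off
every corner in the graph of $R_n$ or $\hR_n$. It follows that all profiles
with a given unbounded growth rate can be attained over the natural numbers up
to a bounded error if and only if that rate is $o(\sqrt n)$.
\end{abstract}

Suppose that a string of length $n$ is sampled \iid\ from an unknown member of a
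known class $\cP$. A universal code pays more than the entropy for it. The least
possible excess is the \emph{redundancy} $R_n$ if we average over strings, and
the \emph{regret} $\hR_n$ if we take the worst string. Over a finite alphabet
both are $O(\log n)$. Over the natural numbers $\N$ they can grow much faster.

Hosseini and Santhanam~\cite{HS14} asked how the redundancy of a single letter
constrains that of long strings. They proved that a class with $R_1<\infty$ is
tight, built such a class in which $R_n$ grows linearly, and gave a sufficient
condition for $R_n=o(n)$. Their example shows that one plausible constraint on
the sequence $R_1,R_2,\dots$ is false. In this paper we determine how far such
examples can be pushed: which sequences can be prescribed, and to what accuracy.
Three lines of work bear on the question.

\paragraph{Structural properties}
Boucheron, Garivier and Gassiat~\cite[Propositions 3 and 4, Corollary 2]{BGG}
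showed that $R_n$ and $\hR_n$ are nondecreasing and subadditive, and that over a
countable alphabet $\hR_1<\infty$ forces $\hR_n=o(n)$. The redundancy is also
the capacity of a channel observed $n$ times, and for a fixed finite channel
this capacity converges exponentially fast~\cite{RW}.

\paragraph{Tail redundancy}
In later work, Hosseini and Santhanam~\cite{HS18} identified $\lim R_n/n$ with
the \emph{tail redundancy}
$\lim_m\inf_q\sup_{p\in\cP}\sum_{x\ge m}p(x)\log(p(x)/q(x))$. This settles when
$R_n$ is sublinear, which~\cite{HS14} had left open. It describes the sequence
$R_n$ up to an error $o(n)$.

\paragraph{Rates for given classes}
Metric entropy bounds~\cite{HO,YB} give the order of $R_n$ for many classes.
Envelope classes over $\N$ are understood in more
detail~\cite{BGG,AJOS}, with asymptotic equivalents for regularly varying
envelopes~\cite{BBG}. These results start from a class and estimate its
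redundancy. We have not found a treatment of the inverse problem.

\medskip
Call a nonnegative sequence $a_n$ a \emph{profile} if $a_n$ is nondecreasing and
$a_n/n$ is nonincreasing. Finite redundancy and regret sequences are profiles.
A profile need not be concave or regularly varying. By alternating flat and
linear stretches, it can be below $\log\log n$ infinitely often and above
$n/\log\log n$ infinitely often.

We first show that on a general alphabet there is no other constraint, up to one
bit (Theorem~\ref{thm:bit}). We then move the construction to $\N$, where it has
error $2+\omega_na_n/\sqrt n$ for the redundancy and, for sublinear profiles,
$3+\omega_n^2a_n^2/n$ for the regret (Theorem~\ref{thm:count}). Here
$\omega_n\to\infty$ as slowly as we wish. In particular, this determines all
unbounded redundancy and regret sequences over $\N$ up to a factor $1+o(1)$.

One might expect a better construction to remove these error terms, especially
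since any finite initial segment of a profile can be matched within one bit on a
finite alphabet. It cannot. Tightness confines most of the information about the
source to a small fraction of the sample. The size of that fraction fluctuates,
and the fluctuations smooth the redundancy as a function of $n$.
Theorem~\ref{thm:corner} turns this into an inequality for every class over $\N$
with finite redundancy, and a companion inequality for the regret.
Theorem~\ref{thm:opt} deduces that $\omega_n$ cannot be taken bounded at any
growth rate that is not $o(\sqrt n)$.

\section{Notation and background}

Logarithms are natural, so one bit is $\log2$, and $\N=\{1,2,\dots\}$. We write
$a\sim g$ if $a_n/g_n\to1$.

\subsection{Redundancy}
The redundancy and the regret of a nonempty collection $\cQ$ of distributions on
a countable set are
\begin{equation}\label{eq:def}
R(\cQ)=\inf_q\sup_{p\in\cQ}D(p\|q),\qquad
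\hR(\cQ)=\inf_q\sup_{p\in\cQ}\sup_x\log\frac{p(x)}{q(x)}
=\log\sum_x\sup_{p\in\cQ}p(x).
\end{equation}
The last identity is Shtarkov's~\cite{Sht}. We have
$R(\cQ)\le\hR(\cQ)\le\log|\cQ|$. For a class $\cP$, let $R_n(\cP)$ and
$\hR_n(\cP)$ be these quantities for $\{p^n:p\in\cP\}$.

We use three standard facts. First, by the redundancy-capacity
theorem~\cite{Kem}, $R(\cQ)=\sup I(\theta;X)$, where $\theta$ has a finitely
supported prior on $\cQ$ and $X$ is drawn from $\theta$. Second, neither $R$ nor
$\hR$ increases if we shrink $\cQ$ or pass the observation through a fixed
channel. Third, mixing codes gives
\begin{equation}\label{eq:union}
e^{R(\cQ_1\cup\dots\cup\cQ_k)}\le\sum_i e^{R(\cQ_i)},
\end{equation}
and the same holds for $\hR$.

\subsection{Profiles}
A sequence of nonnegative reals is a profile exactly when
\begin{equation}\label{eq:prof}
a_j\ge a_v\min\{j/v,1\}\qquad\text{for all }j,v\ge1 .
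\end{equation}
Minima and finite-valued suprema of profiles are profiles. The following lemma
shows that $R_n$ and $\hR_n$ are profiles whenever their first terms are finite.
It is probably folklore. We will need it with an extra observation attached.

\begin{lemma}\label{lm:prof}
Let $(\alpha_\theta,\nu_\theta)$ be a family of pairs of distributions on
countable sets. Let $F(v)$ be the redundancy of
$\{\alpha_\theta\times\nu_\theta^v\}$, or its regret, or its mutual information
under a fixed finitely supported prior. If $F(1)<\infty$, then $F$ is finite and
$F(j)\ge F(v)\min\{j/v,1\}$ for all $j\ge0$ and $v\ge1$.
\end{lemma}
\begin{proof}
In all cases $F$ is nonnegative and nondecreasing. It suffices to show that
$F(v+1)\le(1+1/v)F(v)$.

Let $Y,Z_1,Z_2,\dots$ be the observations. They are independent given $\theta$,
so $I(\theta;Z_{v+1}\mid Y,Z_1^v)\le I(\theta;Z_{v+1}\mid Y,Z_2^v)$. Hence
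$v\mapsto I(\theta;Y,Z_1^v)$ is concave and nonnegative, which gives the claim
for mutual information. A supremum over priors gives it for the redundancy.

For the regret, regard $(y,z_1),z_2,\dots,z_{v+1}$ as $v+1$ coordinates. Let
$\phi$ be the supremum over $\theta$ of the probability of all of them, and
$\phi_i$ the same supremum with coordinate $i$ omitted. Then
$\phi\le\prod_i\phi_i^{1/v}$. The functional Loomis--Whitney
inequality~\cite{Fin} states that
$\sum\prod_i\phi_i^{1/v}\le\prod_i(\sum\phi_i)^{1/v}$, where each $\phi_i\ge0$
is summed over its own $v$ coordinates. Each of these $v+1$ sums is at most
$e^{F(v)}$.
\end{proof}

\subsection{Tight classes}
A class $\cP$ over $\N$ is \emph{tight} if for every $\tau>0$ there is an $m$
with $p(\{x>m\})\le\tau$ for all $p\in\cP$. Every class with $R_1(\cP)<\infty$
is tight~\cite[Lemma 1]{HS14}.

\section{Redundancy over general alphabets}\label{s:general}

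We begin with an alphabet of our own choosing. Each symbol will be a random list
of candidate sources that always includes the true one.

\paragraph{Construction}
Let $a$ be a profile and put $\rho_n=a_n/n$. Let $\Theta$ be the set of
$\theta\in\N$ such that $\theta\le e^{a_k}$ for some $k$, and let $k(\theta)$ be
the least such $k$. The alphabet is $\{0,1\}^\Theta$. Let $q_a$ be the product
measure under which coordinate $\theta$ equals 1 with probability
$\exp(-\rho_{k(\theta)})$. The class $\cV(a)$ consists of the distributions
\[
\nu_\theta=q_a(\,\cdot\mid x_\theta=1),\qquad\theta\in\Theta .
\]
Note that $\nu_\theta\le e^{a_1}q_a$. If $a$ is bounded, the alphabet is finite
and $|\cV(a)|\le\exp(\sup_na_n)$. Otherwise the alphabet is uncountable, and we
read~\eqref{eq:def} with densities and an integral in place of probabilities and
a sum. The inequalities $I(\theta;X^n)\le R_n\le\hR_n$ remain
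valid.\hfill$\Box$

\begin{theorem}\label{thm:bit}
For every profile $a$ and every $n\ge1$,
\[
a_n-\log2\;\le\;R_n(\cV(a))\;\le\;\hR_n(\cV(a))\;\le\;a_n+\log2 .
\]
\end{theorem}
\begin{proof}
Say that $\theta$ \emph{survives} a string of $n$ symbols if coordinate $\theta$
is 1 in all of them. The density of $\nu_\theta^n$ with respect to $q_a^n$ is
$\exp(n\rho_{k(\theta)})$ if $\theta$ survives, and 0 otherwise.

If $\theta>e^{a_n}$, then $k(\theta)>n$, so this density is at most $e^{a_n}$.
There are at most $e^{a_n}$ other densities, and each integrates to 1. Therefore
the supremum of all the densities has integral at most $2e^{a_n}$.

For the lower bound we count survivors, as in random coding. Let $\theta$ be
uniform on $\{1,\dots,M\}$, where $M=\lfloor e^{a_n}\rfloor$. The true $\theta$
survives. Any other $\theta'\le M$ has $k(\theta')\le n$, so it survives with
probability at most $e^{-a_n}$. By Jensen's inequality and $e^{a_n}\le M+1$,
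\[
H(\theta\mid X^n)\le\log\bigl(1+(M-1)e^{-a_n}\bigr)\le\log\bigl(2Me^{-a_n}\bigr).
\]
Thus $I(\theta;X^n)\ge a_n-\log2$.
\end{proof}

Some constant error is unavoidable. A class with one member has $R_n=0$, and any
larger class has $\lim R_n\ge\log2$, so the constant profile $\frac12\log2$
cannot be matched to better than half a bit.

Applying the theorem to $\min\{a_n,a_K\}$ matches $a_1,\dots,a_K$ within one bit
on a finite alphabet. A larger obstruction over $\N$ must therefore involve
infinitely many lengths.

\section{Length-$n$ redundancy over countable alphabets}

\subsection{Attainable profiles}
We cut the profile into bounded pieces and place the corresponding finite classes
on disjoint blocks of $\N$, which are visited more and more rarely. The device of
one heavy symbol together with a rarely visited block comes from the linear
example in~\cite{HS14}; see also~\cite[Proposition 6]{BGG}.

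\begin{theorem}\label{thm:count}
Let $a$ be a profile, let $0<\omega_n\to\infty$, and put
$\sigma_n=\omega_na_n/\sqrt n$. There is a countable class $\cP$ of finitely
supported distributions on $\N$ such that
\[
|R_n(\cP)-a_n|\le2+\sigma_n\qquad\text{for all }n\ge1 .
\]
If $a_n=o(n)$, the class can be chosen so that in addition
\[
|\hR_n(\cP)-a_n|\le3+\sigma_n^2\qquad\text{for all }n\ge1 .
\]
\end{theorem}
\begin{proof}
If $a$ is bounded, Theorem~\ref{thm:bit} suffices. Assume that $a_n\to\infty$,
and let $\rho_n=a_n/n$. All statements about regret below assume $\rho_n\to0$.

\emph{The class.} Let $K_0=L_0=1$. For $i\ge1$, put $L_i=4K_{i-1}$ and choose an
integer $K_i\ge L_i$ so large that
\begin{equation}\label{eq:K1}
a_{K_i}\ge a_{K_{i-1}}+\log2,\qquad
\omega_n^2\ge4L_i\ \text{ for all }n\ge K_i .
\end{equation}
If $\rho_n\to0$, require also that
\begin{equation}\label{eq:K2}
L_i\rho_{K_i}\le1,\qquad
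nL_i\rho_{K_i}^2\le1+\sigma_n^2\ \text{ for all }n\le K_i .
\end{equation}
The last requirement can be met. Since $\sigma_n^2=n\omega_n^2\rho_n^2$, it is
automatic when $\omega_n^2\ge L_i$. For the finitely many other $n$, its left
side tends to 0 as $K_i$ grows.

For $i\ge0$, consider the bounded profile
\[
f^{(i)}_v=\min\bigl\{\rho_{K_i}L_iv,\ a_{L_iv},\ a_{K_{i+1}}\bigr\},\qquad v\ge1 .
\]
Put the finite classes $\cV_i=\cV(f^{(i)})$ on disjoint finite subsets of
$\N\setminus\{1\}$. Let $q_i$ be the reference measure of $\cV_i$, so that
\begin{equation}\label{eq:dom}
\nu\le\exp(L_i\rho_{K_i})\,q_i\qquad\text{for all }\nu\in\cV_i .
\end{equation}
With $\delta_1$ the point mass at 1, define
\[
\cP_i=\bigl\{(1-1/L_i)\delta_1+\nu/L_i:\nu\in\cV_i\bigr\},\qquad
\cP=\bigcup_{i\ge0}\cP_i .
\]
Fix $n$, and let $i$ satisfy $K_i\le n<K_{i+1}$. Write $L=L_i$, and let $N$ be
the number of symbols other than 1 in a sample of length $n$ from a member of
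$\cP_i$. The positions of these symbols have the same law for all members, and
$N$ is binomial with parameters $n$ and $1/L$.

\emph{Lower bounds.} Let $v=\lceil n/L\rceil$. Then $f^{(i)}_v\ge a_n$. Applying
Lemma~\ref{lm:prof} to each prior on $\cV_i$, and then Theorem~\ref{thm:bit}, we
get
\[
R_n(\cP_i)\ge R_v(\cV_i)\,\E\min\{N/v,1\}\ge a_n\,\E\min\{N/v,1\}-\log2 .
\]
If $i=0$, then $N=v$. Otherwise $\E|N-v|\le1+\sqrt{n/L}\le2\sqrt{n/L}$, so the
expectation is at least $1-2\sqrt{L/n}$. By~\eqref{eq:K1}, in either case
\[
\hR_n(\cP)\ge R_n(\cP)\ge a_n-\log2-\sigma_n\ge a_n-1-\sigma_n^2 .
\]

\emph{Upper bounds.} We split $\cP$ into four parts, and use $e^x\le1+x+x^2$ for
$0\le x\le1$.

(i) The classes $\cP_j$ with $j<i$ have at most
$\sum_{j<i}\exp(a_{K_{j+1}})\le2e^{a_n}$ members in all, by~\eqref{eq:K1}. Their
union has redundancy and regret at most $a_n+\log2$.

(ii) For $\cP_i$, let $\xi=LN/n$. It has mean 1 and variance $(L-1)/n$. By
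Theorem~\ref{thm:bit} and~\eqref{eq:prof},
$\hR_N(\cV_i)\le\log2+a_n\max\{1,\xi\}$. Describing the positions by their known
law gives
\[
R_n(\cP_i)\le\log2+a_n\E\max\{1,\xi\}\le a_n+\log2+\sigma_n .
\]
Likewise $e^{\hR_n(\cP_i)}=\E e^{\hR_N(\cV_i)}\le2(e^{a_n}+\E e^{a_n\xi})$. If
$i=0$, then $\xi=1$. Otherwise $L\rho_n\le1$ by~\eqref{eq:K2}, and
\[
\log\E e^{a_n\xi}\le\frac nL\bigl(e^{L\rho_n}-1\bigr)\le a_n+nL\rho_n^2\le a_n+\sigma_n^2 .
\]
Thus $\hR_n(\cP_i)\le a_n+\log4+\sigma_n^2$.

(iii) For $j=i+1$, use the memoryless code $(1-1/L_j)\delta_1+q_j/L_j$.
By~\eqref{eq:dom}, $R_n(\cP_j)\le n\rho_{K_j}\le a_n$. By~\eqref{eq:dom}
and~\eqref{eq:K2},
\[
\hR_n(\cP_j)\le n\hR_1(\cP_j)\le\frac n{L_j}\bigl(e^{L_j\rho_{K_j}}-1\bigr)
\le a_n+1+\sigma_n^2 .
\]

(iv) Let $\cP'$ be the union of the $\cP_j$ with $j\ge i+2$, and let
$\eta=\sum_{j\ge i+2}1/L_j$. Then $\eta\le1/(3K_{i+1})\le1/(3n)$. Use the
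memoryless code $q=(1-\eta)\delta_1+\sum_{j\ge i+2}q_j/L_j$.
By~\eqref{eq:dom}, $D(p\|q)\le\rho_n-\log(1-\eta)$ for all $p\in\cP'$, and so
$R_n(\cP')\le a_n+\log2$. By~\eqref{eq:dom} and~\eqref{eq:K2},
$\sum_x\sup_{p\in\cP'}p(x)\le1+e\eta$, and so $\hR_n(\cP')\le1$.

Combining the four parts by~\eqref{eq:union} gives
$R_n(\cP)\le a_n+\sigma_n+\log7$ and $\hR_n(\cP)\le a_n+\sigma_n^2+\log(6+2e)$.
\end{proof}

\begin{corollary}\label{cor:first}
A sequence $r_n\to\infty$ is asymptotic to $R_n(\cP)$ for some class $\cP$ over
$\N$ if and only if it is asymptotic to a profile. It is asymptotic to
$\hR_n(\cP)$ for some such class if and only if, in addition, $r_n=o(n)$.
\end{corollary}
\begin{proof}
Necessity follows from Lemma~\ref{lm:prof} and the fact that a finite regret over
$\N$ is $o(n)$~\cite[Corollary 2]{BGG}. For sufficiency, apply
Theorem~\ref{thm:count} with $\omega_n=n^{1/4}$ for the redundancy, and with
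$\omega_n=(n/a_n)^{1/4}$ for the regret.
\end{proof}

\subsection{Necessary condition}
We now show that a countable alphabet imposes a constraint beyond being a
profile. Fix integers $w_n$ with
\begin{equation}\label{eq:w}
n^{3/4}\le w_n=o(n).
\end{equation}
For a profile $r$ and large $n$, define
\[
\Gamma_n(r)=\max\Bigl\{\frac n{n-w_n}\,r_{n-w_n},\ r_{n+w_n}\Bigr\}-r_n .
\]
Both entries of the maximum are at least $r_n$. Hence $\Gamma_n(r)\ge0$, with
equality exactly when $r_k$ is proportional to $k$ on $[n-w_n,n]$ and constant on
$[n,n+w_n]$. In that case we say that $r$ has a \emph{corner} at $n$.

The proof separates frequent symbols from rare ones, as in~\cite{BGG,HS18}.
Charging the usual $O(m\log n)$ for $m$ frequent symbols would be too expensive
here. We use instead that a few more frequent symbols cost almost nothing,
whatever else is observed.

\begin{lemma}\label{lm:head}
Let the $\alpha_\theta$ be distributions on a common set of $m$ points, and the
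$\nu_\theta$ distributions on a countable set. Let $G(u)$ be the redundancy of
$\{\alpha_\theta^u\times\nu_\theta\}$, or its regret, or its mutual information
under a fixed finitely supported prior. Then
\[
G(u)\le G(u+1)\le G(u)+\log\frac{u+m}{u+1}\le G(u)+\frac m{u+1}.
\]
\end{lemma}
\begin{proof}
Only the middle inequality needs proof. For a string of length $u$ in which $x$
occurs $T_x$ times, let $\hat\alpha(x)=(T_x+1)/(u+m)$ be Laplace's estimate.
Under $\alpha^u$ we have $\E[1/(T_x+1)]\le1/((u+1)\alpha(x))$. Jensen's
inequality gives the well-known bound
\[
\E D(\alpha\|\hat\alpha)\le\log\sum_x\alpha(x)^2\,\E\frac1{\hat\alpha(x)}
\le\log\frac{u+m}{u+1}.
\]
This bounds $I(\theta;Y_{u+1}\mid Y_1^u,Z)$, and proves the claim for mutual
information and redundancy.

For the regret, let $W$ be the channel that draws a symbol from $\hat\alpha$ and
inserts it at a uniformly random position. (Resampling and shuffling is the basic
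step of sample amplification~\cite{AGSV}; here we need a pointwise bound.) If
$y'$ has length $u+1$, counts $T'_x$, and positive probability under
$\alpha^{u+1}$, then Cauchy--Schwarz gives
\[
\sum_y\alpha^u(y)W(y'|y)
=\frac{\alpha^{u+1}(y')}{(u+1)(u+m)}\sum_{x:T'_x>0}\frac{(T'_x)^2}{\alpha(x)}
\ge\frac{u+1}{u+m}\,\alpha^{u+1}(y').
\]
Therefore
\[
\sup_\theta\alpha_\theta^{u+1}(y')\nu_\theta(z)
\le\frac{u+m}{u+1}\sum_yW(y'|y)\sup_\theta\alpha_\theta^u(y)\nu_\theta(z).
\]
Summing over $y'$ and $z$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:corner}
There is an absolute constant $C_0$ with the following property. Let $\cP$ be a
class over $\N$, let $w_n$ satisfy~\eqref{eq:w}, and let $\lambda>0$. Write
$R_n=R_n(\cP)$ and $\hR_n=\hR_n(\cP)$.
\begin{enumerate}
\item[(a)] If $R_1<\infty$, then for all sufficiently large $n$,
\[
\Gamma_n(R)\ge\lambda\frac{R_n}{\sqrt n}-C_0 .
\]
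\item[(b)] If $\hR_1<\infty$ and $\hR_n=o(w_n)$, then for all sufficiently large $n$,
\[
\Gamma_n(\hR)\ge\lambda\frac{\hR_n^2}{n}-C_0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $0<\tau\le1/8$. By tightness, choose $m$ with $p(\{x>m\})\le\tau$ for all
$p\in\cP$. Write
\[
w=w_n,\qquad\kappa=\frac n{n-w},\qquad s=\lceil\sqrt{n\tau}\,\rceil .
\]
Throughout, $n$ is large in terms of $\cP$, $\tau$ and $(w_n)$. In particular
$1\le\kappa\le2$. The letters $c,C$ denote positive \emph{absolute} constants,
which may change from line to line. Terms $o(1)$ may depend on $\cP$, $\tau$ and
$(w_n)$, but are uniform in everything else. We will prove
\begin{equation}\label{eq:goal}
\Gamma_n(R)\ge cR_n/s-C,\qquad\Gamma_n(\hR)\ge c\hR_n^2/s^2-C .
\end{equation}
Since $\tau$ can be arbitrarily small, the theorem follows.

\medskip\noindent\emph{Marks.}
Mark every symbol larger than $m$, and mark each other symbol independently with
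probability $\tau$. Marks can be added and erased without knowing $p$, so they
change neither redundancy nor regret. Under $p$, a symbol is marked with
probability $t_p\in[\tau,2\tau]$. Let $\alpha_p$ be the law of an unmarked
symbol, which lives on $\{1,\dots,m\}$, and $\nu_p$ the law of a marked one.

A marked string of length $\ell$ is equivalent to a triple
$(B,Y_1^{\ell-N},Z_1^N)$. Here $B$ consists of $\ell$ Bernoulli$(t_p)$ bits, $N$
is the number of ones in $B$, and $(Y_i)$, $(Z_i)$ are \iid\ from $\alpha_p$,
$\nu_p$. Given $p$, the three sequences are independent. We only use the lengths
$\ell\in\{n-w,n,n+w\}$.

\medskip\noindent\emph{Bins.}
For integers $b$, let $\mu_b=bs$, $t_b=\mu_b/n$ and
\[
\cP_b=\{p\in\cP:\mu_b\le nt_p<\mu_b+s\}.
\]
From now on $b$ ranges over the nonempty bins. There are at most $2s$ of them,
and they satisfy $s^2/2\le\mu_b\le2s^2$ and $\tau/2\le t_b\le1/4$. For
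$p\in\cP_b$ we have $0\le\ell t_p-\ell t_b\le2s$.

Let $G_b(u,v)$ be the redundancy (in part (a)) or the regret (in part (b)) of
$\{\alpha_p^u\times\nu_p^v:p\in\cP_b\}$, and put
\[
F_b(v)=G_b(n-\mu_b,v).
\]
Since $\nu_p\le p/\tau$, we have $\hR(\{\nu_p\})\le\hR_1+\log(1/\tau)$ and
$D(\nu_p\|q)\le(D(p\|q)+1)/\tau+\log(1/\tau)$. So in either part
$G_b(u,v)=O(u+v)$, uniformly in $b$. Lemma~\ref{lm:prof} applies to $F_b$.

If $|j-\ell t_b|\le w$, then $\ell-j$ is within $2w$ of $n-\mu_b\ge3n/4$. As
$mw/n\to0$, Lemma~\ref{lm:head} gives
\begin{equation}\label{eq:freeze}
G_b(\ell-j,j)=F_b(j)+o(1)\qquad\text{whenever }|j-\ell t_b|\le w .
\end{equation}
The same replacement of $\ell-j$ by $n-\mu_b$ is valid for the mutual information
under any finitely supported prior on $\cP_b$.

\medskip\noindent\emph{Part (a): lower bounds in one bin.}
Let $d=\lfloor n^{2/3}\rfloor$ and $v_\pm=\mu_b\pm d$. Call $N$ \emph{typical} if
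$|N-\ell t_b|\le d$. By Hoeffding's inequality this fails with probability at
most $2\exp(-cn^{1/3})$ under each $p\in\cP_b$. We claim that for
$v\in\{v_-,v_+\}$,
\begin{equation}\label{eq:binlow}
R_\ell(\cP_b)\ge F_b(v)\inf_{p\in\cP_b}\E_p\min\{N/v,1\}-o(1).
\end{equation}
Choose a finitely supported prior on $\cP_b$ with
$I(\theta;Y_1^{n-\mu_b},Z_1^v)\ge F_b(v)-1/n$. For each value $\beta$ of $B$, let
\[
\Delta_\beta=F_b(v)-I(\theta;Y_1^{n-\mu_b},Z_1^v\mid B=\beta).
\]
Conditioning on $B$ only changes the prior, so $\Delta_\beta\ge0$. The chain rule
gives $\E\Delta_B\le I(\theta;B)+1/n$. Let $\psi=\min\{N/v,1\}$ if $N$ is
typical, and $\psi=0$ otherwise. Apply~\eqref{eq:freeze} and
Lemma~\ref{lm:prof} to each posterior given $B$. This gives
\begin{align*}
R_\ell(\cP_b)&\ge I(\theta;B)+I(\theta;Y_1^{\ell-N},Z_1^N\mid B)\\
&\ge I(\theta;B)+\E\bigl[\psi\,(F_b(v)-\Delta_B)\bigr]-o(1)
\;\ge\;F_b(v)\,\E\psi-o(1).
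\end{align*}
Since $F_b(v)=O(n)$, the atypical values of $N$ are negligible,
and~\eqref{eq:binlow} follows.

By~\eqref{eq:w}, $wt_b\ge2d$. So a typical $N$ is at most $v_-$ when $\ell=n-w$,
and at least $v_+$ when $\ell=n+w$. Also $\E_pN\ge\mu_b/\kappa$ when $\ell=n-w$.
Writing $M_b=\max\{\kappa R_{n-w}(\cP_b),R_{n+w}(\cP_b)\}$, we obtain
from~\eqref{eq:binlow} that
\[
\frac{\mu_b}{v_-}F_b(v_-)\le M_b+o(1),\qquad F_b(v_+)\le M_b+o(1).
\]
By Lemma~\ref{lm:prof},
\begin{equation}\label{eq:tent}
F_b(j)\le M_b\min\{j/\mu_b,1\}+o(1)\qquad\text{for }v_-\le j\le v_+ .
\end{equation}

\medskip\noindent\emph{Part (a): upper bound in one bin.}
At length $n$, describe $B$ as Bernoulli$(t_b)$ bits. The redundancy of this step
is at most $n(t_p-t_b)^2/(t_b(1-t_b))\le3$. Describe the remaining symbols by a
nearly optimal code for the observed value of $N$. By~\eqref{eq:freeze}
and~\eqref{eq:tent},
\[
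R_n(\cP_b)\le3+\sup_{p\in\cP_b}\E_pG_b(n-N,N)
\le4+M_b\sup_{p\in\cP_b}\E_p\min\{N/\mu_b,1\}.
\]
Here $N$ has mean less than $\mu_b+s$ and variance at least $s^2/4$. By the
Berry--Esseen theorem, $N\le\mu_b-s$ with probability at least $c$. On this event
$N/\mu_b\le1-1/(2s)$. Hence there is an absolute constant $c_1\in(0,1)$ such that,
with $\gamma=c_1/s$,
\begin{equation}\label{eq:bingain}
R_n(\cP_b)\le(1-\gamma)M_b+4 .
\end{equation}

\medskip\noindent\emph{Part (a): combining the bins.}
The sample nearly identifies the bin. Indeed, $\hat b=\lfloor nN/(\ell s)\rfloor$
satisfies $\E_p|\hat b-b|\le1+(n/s)\sqrt{2\tau/\ell}\le3$ for $p\in\cP_b$. So
under any prior, $H(b\mid N)\le H(b-\hat b)\le C$. Choose $b$ with probability
proportional to $e^{R_\ell(\cP_b)}$, and use a nearly optimal prior within each
bin. For the marked string $X$ we have
$I(\theta;X)=H(b)-H(b\mid X)+I(\theta;X\mid b)$, and therefore
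\[
R_\ell(\cP)\ge\log\sum_be^{R_\ell(\cP_b)}-C .
\]
Let $M=\max\{\kappa R_{n-w},R_{n+w}\}=R_n+\Gamma_n(R)$. Since
$\sum x_b^\kappa\le(\sum x_b)^\kappa$ for nonnegative $x_b$, we get
$\sum_be^{M_b}\le Ce^M$. Now~\eqref{eq:union}, \eqref{eq:bingain} and H\"older's
inequality give
\[
e^{R_n}\le e^4\sum_be^{(1-\gamma)M_b}
\le e^4(2s)^\gamma\Bigl(\sum_be^{M_b}\Bigr)^{1-\gamma}\le Ce^{(1-\gamma)M}.
\]
Thus $\Gamma_n(R)\ge\gamma M-C\ge\gamma R_n-C$, the first half
of~\eqref{eq:goal}.

\medskip\noindent\emph{Part (b): lower bounds.}
Let $A=\hR_n=o(w)$ and $\zeta=A/s$. As $\Gamma_n(\hR)\ge0$, we may assume that
$A\ge s$. This time let $M=A+\Gamma_n(\hR)$.

Sum $\sup_{p\in\cP_b}p$ over the marked strings of length $\ell$ with exactly $j$
marks, and call the result $S_b(\ell,j)$. Then
\begin{equation}\label{eq:slice}
\inf_{p\in\cP_b}p(N=j)\le S_b(\ell,j)\,e^{-G_b(\ell-j,j)}\le\sup_{p\in\cP_b}p(N=j).
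\end{equation}
Suppose that $|j-\ell t_b|\le w$. Then $j=(1+o(1))\ell t_p$, and Stirling's
formula shows that $p(N=j)$ is within absolute constant factors of
\[
\frac1s\exp\Bigl(-(1+o(1))\frac{(j-\ell t_p)^2}{2\ell t_p(1-t_p)}\Bigr).
\]
Using $|\ell t_p-\ell t_b|\le2s$ and~\eqref{eq:freeze}, we get for such $j$
\begin{equation}\label{eq:local}
\frac cs\,e^{F_b(j)-C(j-\ell t_b)^2/s^2}\le S_b(\ell,j)
\le\frac Cs\,e^{F_b(j)-c(j-\ell t_b)^2/s^2}.
\end{equation}

Let $0\le y\le A$. The intervals $[\ell t_b+y,\ \ell t_b+y+s/2)$ are disjoint for
distinct $b$, and each contains at least $s/3$ integers. Summing the lower bound
in~\eqref{eq:local} over them gives
\begin{equation}\label{eq:shift}
e^{\hR_\ell}\ge c\,e^{-Cy^2/s^2}\sum_b\exp F_b(\lceil\ell t_b+y\rceil).
\end{equation}
We use this three times. Put $f_b=F_b(\mu_b)$. With $y=0$ and $\ell=n$ or
$\ell=n+w$, we get
\begin{equation}\label{eq:two}
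\sum_be^{f_b}\le Ce^A,\qquad\sum_b\exp F_b(\lceil\mu_b+\tau w/2\rceil)\le Ce^M .
\end{equation}
Next let $z=\varepsilon A$, where $0<\varepsilon\le1/2$ is to be chosen, and take
$y=2z$ and $\ell=n-w$. Since $2z\le wt_b$, we have
$\lceil\ell t_b+2z\rceil\le\mu_b$. Lemma~\ref{lm:prof} then gives
$F_b(\lceil\ell t_b+2z\rceil)\ge f_b(1/\kappa+2z/\mu_b)$.
Raising~\eqref{eq:shift} to the power $\kappa$, we obtain
\begin{equation}\label{eq:left}
\sum_be^{f_b(1+2z/\mu_b)}\le C\exp\bigl(M+C_1\varepsilon^2\zeta^2\bigr),
\end{equation}
where $C_1\ge1$ is absolute and does not depend on $\varepsilon$. Fix
$\varepsilon=1/(8C_1)$.

\medskip\noindent\emph{Part (b): upper bound.}
We have $e^A\le\sum_b\sum_{j=0}^nS_b(n,j)$. Split the terms into three groups.

(i) Suppose that $x=|j-\mu_b|>\tau w/2$. Hoeffding's inequality gives
$p(N=j)\le e^{-x^2/n}$ for $p\in\cP_b$. If $j>\mu_b$, then
\[
G_b(n-j,j)\le F_b(j)\le f_b+f_bx/\mu_b\le f_b+x^2/(2n),
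\]
because $f_b\le A+C=o(w)$ by~\eqref{eq:two}. If $j<\mu_b$, then
$G_b(n-j,j)\le G_b(n,\mu_b)\le f_b+m$ by Lemma~\ref{lm:head}.
By~\eqref{eq:slice} and~\eqref{eq:two}, these terms total at most
$Ce^A(n+1)\exp(m-\tau^2w^2/(8n))$. This is $o(e^A)$, since $w^2/n\ge\sqrt n$.

(ii) Suppose that $\mu_b+z<j\le\mu_b+\tau w/2$. Summing the Gaussian tail
in~\eqref{eq:local} and using~\eqref{eq:two}, we find that these terms total at
most $C\exp(M-c\varepsilon^2\zeta^2)$.

(iii) Suppose that $\mu_b-\tau w/2\le j\le\mu_b+z$. By~\eqref{eq:local} and
Lemma~\ref{lm:prof}, bin $b$ contributes at most $C\exp(f_b(1+z/\mu_b))$. Since
$z/\mu_b=o(1)$ and $A\ge s$, the bins with $f_b\le A/2$ contribute at most
$Cse^{2A/3}=o(e^A)$ in all. Every other bin has
$f_bz/\mu_b\ge\varepsilon\zeta^2/4$. By~\eqref{eq:left}, these bins contribute at
most
\[
Ce^{-\varepsilon\zeta^2/4}\sum_be^{f_b(1+2z/\mu_b)}
\le C\exp\bigl(M-\varepsilon\zeta^2/8\bigr).
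\]

Altogether $(1-o(1))e^A\le C\exp(M-c\zeta^2)$. Hence
$\Gamma_n(\hR)=M-A\ge c\zeta^2-C$, the second half of~\eqref{eq:goal}.
\end{proof}

\subsection{Counterexample}
It remains to find profiles that violate Theorem~\ref{thm:corner}. Corners can be
added to an unbounded profile without changing its asymptotic growth.

\paragraph{Construction}
Let $g$ be a profile with $\limsup g_n/\sqrt n>\delta>0$. Put
$w_n=\lceil n^{3/4}+\sqrt{ng_n}\,\rceil$ if $g_n=o(n)$, and
$w_n=\lceil n^{3/4}\rceil$ otherwise. Then~\eqref{eq:w} holds, and in the first
case $g_n=o(w_n)$. Choose $k_1<k_2<\cdots$ so that, with
$\kappa_i=k_i/(k_i-w_{k_i})$,
\[
g_{k_i}\ge\delta\sqrt{k_i},\qquad w_{k_i}\le k_i/2,\qquad
g_{k_{i+1}}\ge8g_{k_i},\qquad\kappa_{i+1}^2\le\kappa_i .
\]
Define
\[
h^{(i)}_n=\kappa_i^2\,g_{k_i}\min\{n/k_i,1\},\qquad
a_n=\max\bigl\{g_n,\ \sup_ih^{(i)}_n\bigr\}.
\]
By~\eqref{eq:prof}, $h^{(i)}_n\le\kappa_i^2g_n\le4g_n$. So $a$ is finite, and is
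a profile.\hfill$\Box$

\begin{theorem}\label{thm:opt}
Let $g$ be a profile that is not $o(\sqrt n)$. The profile $a$ above satisfies
$a\sim g$, and no class $\cP$ over $\N$ has
\[
R_n(\cP)=a_n+O\bigl(1+a_n/\sqrt n\bigr).
\]
If $g_n=o(n)$, then also no class $\cP$ over $\N$ has
\[
\hR_n(\cP)=a_n+O\bigl(1+a_n^2/n\bigr).
\]
\end{theorem}
\begin{proof}
Each $h^{(i)}$ is bounded and is at most $\kappa_i^2g$. Since $g_n\to\infty$ and
$\kappa_i\downarrow1$, we have $a\sim g$.

We next check that $a$ has a corner at each $k_i$. Let $|n-k_i|\le w_{k_i}$. For
$n\le k_i$ we have $g_n\le g_{k_i}\le\kappa_ig_{k_i}n/k_i$. For $n\ge k_i$ we
have $g_n\le g_{k_i}n/k_i\le\kappa_ig_{k_i}$. In both cases
$h^{(i)}_n\ge\kappa_ig_n$. If $j>i$, then
$h^{(j)}_n\le\kappa_j^2g_n\le\kappa_ig_n$. If $j<i$, then
$h^{(j)}_n\le4g_{k_{i-1}}\le g_{k_i}/2\le g_n$. Thus $a_n=h^{(i)}_n$ throughout
this window, and $\Gamma_{k_i}(a)=0$.

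Let $k\to\infty$ through the $k_i$, and recall that $a_k/\sqrt k\ge\delta$. If
the first approximation held, we would have $R_1<\infty$, $R_k\sim a_k$ and
$\Gamma_k(R)=O(a_k/\sqrt k)$. This contradicts Theorem~\ref{thm:corner}(a) for
large $\lambda$. If $g_n=o(n)$ and the second approximation held, we would have
$\hR_n\sim a_n=o(w_n)$ and $\Gamma_k(\hR)=O(a_k^2/k)$. This contradicts
Theorem~\ref{thm:corner}(b) in the same way.
\end{proof}

\begin{corollary}\label{cor:threshold}
For an unbounded profile $g$, the following are equivalent.
\begin{enumerate}
\item[(i)] $g_n=o(\sqrt n)$.
\item[(ii)] For every profile $a\sim g$, some class over $\N$ has $R_n=a_n+O(1)$.
\item[(iii)] For every profile $a\sim g$, some class over $\N$ has $\hR_n=a_n+O(1)$.
\end{enumerate}
When they hold, each such $a$ has a single class with $|R_n-a_n|\le3$ and
$|\hR_n-a_n|\le4$ for all $n$.
\end{corollary}
\begin{proof}
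If (i) holds, apply Theorem~\ref{thm:count} with $\omega_n=\sqrt n/a_n$. If (i)
fails, Theorem~\ref{thm:opt} shows that (ii) fails, and that (iii) fails when
$g_n=o(n)$. When $g_n$ is not $o(n)$, (iii) fails because a finite regret over
$\N$ is $o(n)$~\cite{BGG}.
\end{proof}

The optimality proved here concerns the worst profile of each growth rate.
Particular profiles above $\sqrt n$ may be attainable with a much smaller error,
and we do not characterize them. Also, for sublinear profiles
Theorem~\ref{thm:count} makes the redundancy and the regret follow the same
profile. We leave open which pairs of different profiles can occur for one class.

\end{document}
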